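\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Price of a Timetable: Limits of Time-Triggered Scheduling for Version AoI, Sharp on Long Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Version-aware update policies are usually compared with randomized or periodic baselines. Their real benefit depends on how well the best schedule fixed in advance can do. We study this question for the Version Age of Information (VAoI) with Bernoulli version generation and a rate constraint on every link. The links are independent, non-interfering erasure channels with success probabilities bounded away from zero and one. In any such network, the age tail under any schedule of rate $\alpha$ is at least the $\alpha$-th power of the always-update tail. The resulting bound on the average VAoI is attainable up to a constant factor in age and a logarithmic factor in rate. For a line of $N\to\infty$ links, we find the exact first-order trade-off. Consider a VAoI target whose excess over the always-update average is $\omega(\sqrt N)$ and $o(N)$, where $O(N)$ is allowed for identical links. Let $I$ be the Chernoff exponent of the always-update delay at the corresponding age. The least rate that meets the target on average is asymptotic to $(\log I)/(2I)$. The least rate that meets it with violation probability $\delta$ is asymptotic to $(1-\delta)\log(I/\delta)/I$, provided that $\delta$ stays away from one and $\log(1/\delta)=o(I)$. Sliding windows attain both limits. At any fixed rate below one, the best schedule loses $\Theta(\sqrt N)$ versions, whereas a threshold policy with acknowledgments loses a bounded number.
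\end{abstract}

\section{Introduction}
Many multi-hop networks run on a timetable. Industrial mesh networks reserve slots for each flow, satellite networks follow contact plans, and battery-powered receivers wake at agreed times. The alternative is to transmit when there is something new to deliver. Work on the Age of Information (AoI)~\cite{kaul} and on the Version AoI (VAoI)~\cite{yates}, which counts the source versions that a receiver is missing, argues that this alternative saves energy. To know how much it saves, one must know what the best timetable achieves.

Delfani and Pappas~\cite{dp} made such a comparison for a rate-constrained source on an erasure link. They derived the VAoI distribution under randomized, uniform, and threshold policies, and showed that at low rates the threshold policy halves the average VAoI of the randomized one. In their multi-hop extension the relays are unconstrained, so the relays add the same amount under every policy.

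The problem changes when every link has a budget. A schedule must then predict where the latest version will be, and erasures make this prediction harder with every hop. The schedule can hold packets back to keep them predictable, or it can reserve more slots to cover the uncertainty. It may also be aperiodic, random, and correlated across links, so analyzing particular schedules cannot reveal the limit.

This paper proves bounds that hold for all schedules and matches them on long lines. Our contributions are the following:
\begin{inparaenum}[1)]
\item For every network of independent, non-interfering erasure links, we bound the whole age distribution under any schedule in terms of the always-update distribution. The resulting bound on the average VAoI is tight up to a constant factor in age and a logarithmic factor in rate (Theorem~\ref{thm:general}).
\item For long lines with possibly unequal links, and for targets in the range~\eqref{eq:regime}, we find the least rate that achieves a given VAoI violation probability, including the leading constant (Theorem~\ref{thm:tail}).
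\item We do the same for the average VAoI (Theorem~\ref{thm:mean}).
\item We deduce that, at suitable targets on an $N$-link line, the threshold policy with acknowledgments needs a rate that is lower by a factor $\Omega(\sqrt N)$ than that of every schedule.
\end{inparaenum}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model. Sections~\ref{sec:general} and~\ref{sec:line} treat arbitrary networks and long lines, respectively. Section~\ref{sec:compare} compares the policies, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Related Works}
\label{sec:related}
The closest works are~\cite{dp} and its extension~\cite{dp2}. The latter computes the rates used by relays that stop transmitting upon acknowledgment. Both constrain only the source, and their version-agnostic baselines are particular policies. On a single erasure link with an energy budget, uniform updating is known to minimize the average AoI without feedback~\cite{feng}.

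Multi-hop age has been computed for several families of schedules. Tripathi, Talak, and Modiano~\cite{ttm} optimize over stationary randomized policies, and observe that activating the links in order is far better on an error-free line. Kaswan and Ulukus~\cite{kaswan} show that independent renewal schedules contribute additively, link by link. Ayan \emph{et al.}~\cite{ayan} obtain the AoI distribution of an ordered periodic schedule with losses. We are not aware of an earlier converse for all schedules on a lossy multi-hop route that captures the growth of the loss with the route length.

Overlapping retransmission windows on consecutive links were introduced for industrial networks by Brummet \emph{et al.}~\cite{brummet} and by Harms and Landsiedel~\cite{harms}, from whom we take the name \emph{sliding windows}. Our schedules are of this type. What we add is the choice of window speed and length, and the proof that no schedule is asymptotically better.

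Several tools are also borrowed. Expressing age through paths traced backward in time is standard; see~\cite{kaswan,dp} and the first-passage view in~\cite{mm}. Theorem~\ref{thm:general}(a) applies the relative-entropy form of the Shearer--Finner inequality~\cite{shearer,finner}, much as in~\cite{readk}. Theorem~\ref{thm:general}(b) uses the dynamic flows of Ford and Fulkerson~\cite{ff}. Proposition~\ref{prop:window} rests on a classical type of estimate for the largest rise of a random walk~\cite{iglehart}. The main new steps are the barrier construction of Lemma~\ref{lem:barrier} and the decomposition of an arbitrary schedule in Appendix~\ref{app:mean}.

\section{System Model}
\label{sec:model}
Time is slotted, $t\in\{0,1,2,\dots\}$. Logarithms are natural, $x_+=\max\{x,0\}$, and $\KL$ denotes relative entropy. For numbers $q$ and $\rho$, $\KL(q\|\rho)$ refers to the corresponding Bernoulli laws.

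\textit{Network and Line Setups:}
A network is a finite directed graph with a source and a destination reachable from it. A transmission on link $e$ in slot $t$ succeeds if $h_e(t)=1$. The bits $h_e(t)$ are independent, with
\[
\PP(h_e(t)=1)=\rho_e\in[\rho_{\min},\rho_{\max}]\subset(0,1).
\]
Links do not interfere. The source generates a new version in each slot with probability $p_g\in(0,1]$, independently of everything else. Every node starts with version $0$ and keeps only the newest version it has received. A version generated or received in slot $t$ can be sent from slot $t+1$ on.

A \emph{line} has nodes $0,\dots,N$, and link $i$ leads from node $i-1$ to node $i$. This is the multi-hop model of~\cite{dp}, except that $N$ counts links rather than relays.

\textit{Update Policies:}
A \emph{cell} is a pair $(e,t)$ of a link and a slot. A time-triggered policy, or \emph{schedule}, is a set $\cS$ of cells in which transmissions take place. It may be random with any distribution, but it is independent of the channels and of the versions. Let $W_e(T)$ count the cells $(e,t)\in\cS$ with $t<T$. The schedule \emph{has rate} $\alpha$ if
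\begin{equation}
\limsup_{T\to\infty}\frac{\EE[W_e(T)]}{T}\le\alpha\quad\text{for every link } e.
\label{eq:rate}
\end{equation}
The randomized stationary and uniform policies are schedules. So is the \emph{always-update} policy, which uses every cell. The threshold policy is not a schedule.

\textit{Remark:} Skipping a transmission never makes a node fresher. Our lower bounds therefore also cover protocols that use feedback and version numbers in any way, as long as they transmit only in cells reserved in advance at rate $\alpha$.

\textit{Version Age of Information:}
The VAoI $\Delta(t)$ is the version index at the source minus the one at the destination. A \emph{path} is a sequence of cells $(e_1,t_1),\dots,(e_n,t_n)$ whose links lead from the source to the destination, with $t_1<\dots<t_n$ and $h_{e_j}(t_j)=1$ for all $j$. It lies \emph{within} $[s,t)$ if $s\le t_1$ and $t_n<t$.

Let $U(t)$ be the largest $s$ such that $\cS$ contains a path within $[s,t)$, with $U(t)=-\infty$ if there is none. The AoI is $A(t)=\min\{t,\,t-U(t)\}$. The destination lacks exactly the versions generated in the last $A(t)$ slots. Since $A(t)$ is independent of the versions,
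\begin{equation}
\Delta(t)\mid A(t)\ \sim\ \mathrm{Bin}(A(t),p_g).
\label{eq:binomial}
\end{equation}
We write $\bar\Delta=\limsup_T\frac1T\sum_{t<T}\EE[\Delta(t)]$ and $\Pbar(\Delta>k)=\limsup_T\frac1T\sum_{t<T}\PP(\Delta(t)>k)$, and likewise for $A$. In particular, $\bar\Delta=p_g\bar A$. The case $p_g=1$ gives statements about AoI.

\textit{Always-Update Delay:}
Let $\tau$ be the least $d$ for which there is a path within $[0,d)$ when all cells are used. Denote its mean by $\bar\tau$ and its variance by $\sigma^2$. The always-update policy has $\bar\Delta=p_g\bar\tau$, and no policy does better. On a line, $\tau$ is a sum of independent geometric variables, so
\[
\bar\tau=\sum_{i=1}^N\frac1{\rho_i},\qquad \sigma^2=\sum_{i=1}^N\frac{1-\rho_i}{\rho_i^2}.
\]

Throughout, we fix $0<\theta_0<-\log(1-\rho_{\min})$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p_g,\rho_{\min},\rho_{\max},\theta_0$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

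\section{Analysis of VAoI in an Arbitrary Network}
\label{sec:general}
We first construct a schedule for one route and then use it as a building block.

\subsection{VAoI of sliding-window policy}
Consider a line. For $0<\phi<-\log(1-\rho_i)$, define
\begin{align*}
q_i(\phi)&=1-(1-\rho_i)e^{\phi}, & \Lambda_i(\phi)&=\log\frac{\rho_ie^\phi}{q_i(\phi)},\\
c_i(\phi)&=\Lambda_i(\phi)/\phi, & J_i(\phi)&=\phi\Lambda_i'(\phi)-\Lambda_i(\phi).
\end{align*}
Here $\Lambda_i$ is the log-moment generating function of the number of attempts needed on link $i$, and $\Lambda=\sum_i\Lambda_i$ is that of $\tau$. Direct calculation gives
\begin{equation}
\Lambda_i'(\phi)=\frac1{q_i(\phi)},\qquad J_i(\phi)=\frac{\KL(q_i(\phi)\|\rho_i)}{q_i(\phi)}.
\label{eq:tilt}
\end{equation}

Fix $\theta\in(0,\theta_0]$ and integers $D\ge w\ge1$. Put $\gamma_i=\sum_{l\le i}c_l(\theta)$, so that $\gamma_0=0$ and $\gamma_N=\Lambda(\theta)/\theta$. A \emph{sweep} launched at time $s$ activates each link $i$ for $w$ consecutive slots, starting in slot $s+\lfloor\gamma_{i-1}\rfloor$. The \emph{sliding-window policy} launches sweeps at times $0,D,2D,\dots$ and has rate $w/D$.

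Since $c_i(\theta)>1/\rho_i$, the window moves more slowly than an unhindered packet. A packet that falls behind therefore tends to catch up.

\begin{proposition}
\label{prop:window}
There is $\pi\le C(1+N\theta^2)e^{-\theta w}$, with $\pi<1$, such that a sweep launched at $s$ contains a path within $[s,s+\lfloor\gamma_N\rfloor+w)$ with probability at least $1-\pi$. The sliding-window policy satisfies, for every $y\ge0$,
\begin{align}
\Pbar(A>\gamma_N+w+y)&\le(1-y/D)_++\pi,\label{eq:swtail}\\
\bar A&\le\gamma_N+w+\frac D2+\frac{D\pi}{1-\pi}.\label{eq:swmean}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

\subsection{VAoI of an arbitrary schedule}
For any network, let $R(d)=-\log\PP(\tau>d)$.

\begin{theorem}
\label{thm:general}
In every network, the following hold.

(a) Every schedule of rate $\alpha$ satisfies
\begin{align*}
\Pbar(A>d)&\ge\PP(\tau>d)^\alpha,\qquad d=0,1,2,\dots,\\
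\bar\Delta&\ge p_g\sum_{d\ge0}\PP(\tau>d)^\alpha.
\end{align*}

(b) For every integer $d$ with $R(d)>0$, some periodic schedule of rate $C\log(2d)/R(d)$ has $\bar\Delta\le Cp_gd$. Here $C$ depends only on $\rho_{\min}$ and $\rho_{\max}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\textit{Remark:} Let $d_\alpha$ be the least integer $d$ with $R(d)\ge1/\alpha$. By (a), rate $\alpha$ forces $\bar\Delta\ge p_gd_\alpha/e$. By (b), rate $C\alpha\log(2d_\alpha)$ suffices for $\bar\Delta\le Cp_gd_\alpha$. Thus, whatever the topology, the average VAoI under a timetable is governed by a far quantile of the always-update delay.

\section{Analysis of VAoI in a Long Line}
\label{sec:line}
Let $k>p_g\bar\tau$ be a VAoI target, and put $d=k/p_g$. From now on, $\theta>0$ is the solution of $\Lambda'(\theta)=d$, and
\begin{equation}
I=\theta d-\Lambda(\theta)=\sum_iJ_i(\theta),\qquad X=\frac I\theta=d-\gamma_N.
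\label{eq:IX}
\end{equation}
Thus $e^{-I}$ is the Chernoff bound on $\PP(\tau\ge d)$. For identical links with success probability $\rho$, we have $I=d\,\KL(N/d\,\|\,\rho)$.

We consider any sequence of lines and targets along which
\begin{equation}
I\to\infty\qquad\text{and}\qquad\theta\le\theta_0.
\label{eq:regime}
\end{equation}
Since $\Lambda_i''\asymp1$ on $[0,\theta_0]$, we have $I\asymp N\theta^2$, and hence
\begin{equation}
\begin{gathered}
X\asymp d-\bar\tau\asymp N\theta\asymp\sqrt{NI},\\
d\asymp N,\qquad I=O(N),\qquad\sigma=o(X).
\end{gathered}
\label{eq:scales}
\end{equation}
Condition~\eqref{eq:regime} eventually holds whenever $d-\bar\tau$ is both $\omega(\sqrt N)$ and $o(N)$. For identical links, with $\rho_{\min}=\rho$ and a suitable $\theta_0$, it holds whenever $d-\bar\tau$ is $\omega(\sqrt N)$ and $O(N)$.

\subsection{Cells required for a timely delivery}
The first lemma bounds the delivery probability of an arbitrary set of cells by a weighted count of those cells. The weights do not depend on the set, so the count can be averaged over time using only~\eqref{eq:rate}.

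\begin{lemma}
\label{lem:barrier}
Assume~\eqref{eq:regime}, and fix $\xi\in(0,1)$ and $q_{\min}\in(0,1)$. There is a sequence $r=o(X)$ such that the following holds for all large $I$. For any $q_1,\dots,q_N\in[q_{\min},1)$, there are finitely supported functions $\kappa_i:\mathbb Z\to[0,\infty)$ with
\[
\sum_u\kappa_i(u)\le\frac{\KL(q_i\|\rho_i)}{q_i}
\]
such that, for every deterministic set $\cS$ of cells and all integers $s,t$ with $t-s\le\sum_i1/q_i-r$,
\begin{multline}
\PP\big(\cS\text{ contains a path within }[s,t)\big)\\
\le\exp\big(-I^{1-\xi}e^{-(1+\xi)K_s}\big),
\label{eq:barrier}
\end{multline}
where $K_s=\sum_{(i,u)\in\cS}\kappa_i(u-s)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

The proof builds about $I^{1-\xi}$ independent erasure patterns, any one of which blocks delivery. Defeating all of them requires $K_s$ to be about $\log I$. The next lemma converts this into a price for one fast delivery.

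\begin{lemma}
\label{lem:tube}
Assume~\eqref{eq:regime}, and fix $\xi\in(0,1/3)$ and $p\in(0,1)$. There is a sequence $r=o(X)$ such that the following holds for all large $I$. Suppose that a finite deterministic set with $w_i$ cells on link $i$ contains a path within $[a,a+\ell)$ with probability at least $p$, where $a,\ell$ are integers. Then
\[
(d+X-\ell-r)_+^2\le\frac{4X}{(1-3\xi)\log I}\sum_iJ_i(\theta)\,w_i.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tube}.
\end{proof}

\subsection{Optimal rate for a VAoI target}
Let $\alpha^*(k,\delta)$ be the infimum of the rates of schedules with $\Pbar(\Delta>k)\le\delta$. Let $\alpha^*(k)$ be the infimum of the rates of schedules with $\bar\Delta\le k$.

\begin{theorem}
\label{thm:tail}
Assume~\eqref{eq:regime}. Let $\delta\in(0,1)$, which may vary along the sequence, be bounded away from $1$ and satisfy $\log(1/\delta)=o(I)$. Then
\begin{equation}
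\alpha^*(k,\delta)=(1+o(1))\,\frac{(1-\delta)\log(I/\delta)}{I}.
\label{eq:taillaw}
\end{equation}
Sliding-window policies attain this rate.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\begin{theorem}
\label{thm:mean}
Under~\eqref{eq:regime},
\begin{equation}
\alpha^*(k)=(1+o(1))\,\frac{\log I}{2I}.
\label{eq:meanlaw}
\end{equation}
Sliding-window policies attain this rate.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

The optimal parameters explain~\eqref{eq:meanlaw}. A sweep takes about $d-X$ slots, which leaves room for an average wait of $X$, and hence for a period $D\approx2I/\theta$. A packet has about $I$ opportunities to fall out of its window, so the window needs $w\approx(\log I)/\theta$ slots. The rate is $w/D$.

\textit{Remark:} To first order, meeting the target on average costs the same as meeting it half of the time. Twice that rate meets it with probability tending to one. Theorem~\ref{thm:mean} does not follow by integrating Theorem~\ref{thm:tail}, because different targets call for different window speeds.

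\section{Comparison of Update Policies}
\label{sec:compare}
Let $\bar\Delta^*(\alpha)$ be the infimum of $\bar\Delta$ over schedules of rate $\alpha$ on a line.

\begin{corollary}
\label{cor:sqrt}
(a) For fixed $\alpha\in(0,1)$ and $N\to\infty$, we have $\bar\Delta^*(\alpha)=p_g\bar\tau+\Theta(\sqrt N)$, with constants that also depend on $\alpha$.

(b) If $\alpha\to0$ and $\alpha^{-1}\log(1/\alpha)=o(N)$, then
\[
\bar\Delta^*(\alpha)=p_g\bar\tau+(1+o(1))\,p_g\sigma\sqrt{\frac{\log(1/\alpha)}{\alpha}}.
\]
\end{corollary}
\begin{proof}
(a) By Theorem~\ref{thm:general}(a), $\bar\Delta^*(\alpha)/p_g-\bar\tau$ is at least the integral over $x\in\mathbb R$ of $\PP(\tau>x)^\alpha-\PP(\tau>x)$. Substitute $x=\bar\tau+\sigma z$, and let $\bar\Phi$ be the standard normal tail. The central limit theorem and Fatou's lemma give
\[
\liminf_{N\to\infty}\frac{\bar\Delta^*(\alpha)-p_g\bar\tau}{p_g\sigma}\ge\int_{\mathbb R}\big(\bar\Phi(z)^\alpha-\bar\Phi(z)\big)\,dz>0.
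\]
For the upper bound, use Proposition~\ref{prop:window} with $\theta=N^{-1/2}$, with $w=\lceil C\sqrt N\rceil$ large enough that $\pi\le1/2$, and with $D=\lceil w/\alpha\rceil$. Here $\gamma_N=\bar\tau+O(\sqrt N)$.

(b) Fix $\lambda>0$ and take $d=\bar\tau+\lambda\sigma\sqrt{\alpha^{-1}\log(1/\alpha)}$. Then $d-\bar\tau=o(N)$, so $\theta\to0$ and
\[
I\sim\frac{(d-\bar\tau)^2}{2\sigma^2}=\frac{\lambda^2\log(1/\alpha)}{2\alpha}.
\]
Theorem~\ref{thm:mean} gives $\alpha^*(p_gd)\sim\alpha/\lambda^2$. Hence the target is eventually feasible at rate $\alpha$ if $\lambda>1$, and infeasible if $\lambda<1$.
\end{proof}

\begin{table}[t]
\centering
\caption{Excess $\bar\Delta/p_g-\bar\tau$ on a line with rate $\alpha$ on every link.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}
\hline
Update policy & Excess\\
\hline
Randomized stationary & $(1/\alpha-1)\bar\tau$\\
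Uniform, any offsets & $\ge(1/\alpha-1)(\bar\tau-N)$\\
Best schedule, Cor.~\ref{cor:sqrt}(a) & $\Theta(\sqrt N)$\\
Best schedule, Cor.~\ref{cor:sqrt}(b) & $\sim\sigma\sqrt{\alpha^{-1}\log(1/\alpha)}$\\
Threshold with feedback & $\le 1/(2\alpha\rho_{\min})+1/(2p_g)$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} sets these results beside the three policies of~\cite{dp}, now with a budget on every link. The first row is~\cite[Thm.~1]{ttm}. The second holds because, with period $D\ge1/\alpha$, each failed attempt costs $D$ slots instead of one.

For the last row, let the source transmit when node $1$ lags by at least $\Delta_T\ge1$ versions, and let each relay transmit until its current version is acknowledged. By~\cite[Lemma~2 and Thm.~2]{dp}, $\bar\Delta\le p_g\bar\tau+\Delta_T/2$; see also~\cite{dp2}. Each success advances its receiver by at least $\Delta_T$ versions, so link $i$ is used at rate at most $p_g/(\rho_i\Delta_T)$. The row follows with $\Delta_T=\lceil p_g/(\alpha\rho_{\min})\rceil$.

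The usual baselines thus lose $\Omega(N)$ versions at a fixed rate, where a good schedule loses only $\Theta(\sqrt N)$. Even against the best schedule, however, the saving from reacting to versions and acknowledgments is unbounded. Take the target $p_g\bar\tau+c\sqrt N$ with $c$ small. By Corollary~\ref{cor:sqrt}(a), every schedule needs a rate above $1/2$ for large $N$, while the threshold policy needs only $O(N^{-1/2})$.

\section{Conclusion}
\label{sec:conclusion}
The cost of fixing transmissions in advance is governed by the tail exponent of the always-update delay. This holds in every network of our model, up to a constant factor in age and a logarithmic factor in rate. On long lines in the range~\eqref{eq:regime}, it holds with exact leading constants, both for violation probabilities and for the average VAoI.

The sharp results are asymptotic, and we have not quantified their $o(1)$ terms. Theorem~\ref{thm:general} and Proposition~\ref{prop:window} apply at every size. The leading constant at a fixed rate, sharp laws for other topologies, and the effect of interference remain open.

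\appendices

\section{}
\label{app:window}
\begin{proof}[Proof of Proposition~\ref{prop:window}]
Follow a packet through the sweep launched at time $0$, as if windows never closed once opened. Its arrival time at node $i$ satisfies $x_0=0$ and
\[
x_i=\max\{x_{i-1},\lfloor\gamma_{i-1}\rfloor\}+m_i,
\]
where the $m_i$ are independent and geometric with parameters $\rho_i$. Say that the sweep \emph{succeeds} if $x_i\le\lfloor\gamma_{i-1}\rfloor+w$ for all $i$. This event depends only on the cells of the sweep and yields the required path. Let $\pi$ be the probability of failure. Since $c_i(\theta)\ge1$, the sweep succeeds when all $m_i=1$, so $\pi<1$.

Put $Z_i=\sum_{l\le i}(m_l-c_l(\theta))$. Then $e^{\theta Z_i}$ is a martingale. Unrolling the recursion gives
\[
x_i\le\gamma_i+\max_{j<i}(Z_i-Z_j).
\]
Failure therefore implies $Z_i-Z_j>v$ for some $j<i\le N$, where $v=w-1-\max_lc_l(\theta)\ge w-C$.

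For $n\ge0$, let $\zeta_n$ be the first $j$ with $Z_j\le-n/\theta$. Given $j<i$ as above, take the largest $n$ with $\zeta_n\le j$. Then $Z_j>-(n+1)/\theta$, so $Z_i-Z_{\zeta_n}>v-1/\theta$. For each $n$, given the past at $\zeta_n$, such a rise has probability at most $e^{1-\theta v}$ by the maximal inequality for nonnegative martingales. Hence
\begin{align*}
\pi&\le e^{1-\theta v}\sum_{n\ge0}\PP(\zeta_n\le N)\\
&\le Ce^{-\theta w}\Big(1+\theta\,\EE\max_{j\le N}(-Z_j)\Big).
\end{align*}
Separating the drift and applying Doob's $L^2$ inequality gives
\[
\EE\max_{j\le N}(-Z_j)\le\gamma_N-\bar\tau+2\sigma\le C(N\theta+\sqrt N).
\]
This proves the bound on $\pi$.

Now put $\ell=\lfloor\gamma_N\rfloor+w$. For $t\ge\ell$, let $s$ be the last launch time with $s\le t-\ell$. The residual $t-\ell-s$ cycles through $0,\dots,D-1$. Let $F$ count the consecutive failed sweeps, going backward from the one launched at $s$. Then
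\[
A(t)\le\ell+(t-\ell-s)+DF.
\]
Distinct sweeps use disjoint cells, so $\PP(F\ge n)\le\pi^n$. Both~\eqref{eq:swtail} and~\eqref{eq:swmean} follow.
\end{proof}

\section{}
\label{app:general}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Let $P$ be the product law of the channel bits in slots $0,\dots,d-1$, and let $Q$ be $P$ conditioned on $\tau>d$. Then $\KL(Q\|P)=R(d)$. Order these cells. For each cell $z$, let $\beta_z\ge0$ be the $Q$-average of the relative entropy between the $Q$-law of its bit, given all earlier bits, and its $P$-law. By the chain rule, $\sum_z\beta_z=R(d)$.

For a set $\mathcal A$ of these cells, let $f(\mathcal A)$ be the $P$-probability that $\mathcal A$ contains no path. This event depends only on the bits in $\mathcal A$ and has $Q$-probability one. With subscripts denoting marginals,
\[
-\log f(\mathcal A)\le\KL(Q_{\mathcal A}\|P_{\mathcal A})\le\sum_{z\in\mathcal A}\beta_z.
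\]
The first inequality is data processing. The second follows from the chain rule, because conditioning on fewer earlier bits can only decrease each term, by convexity.

For $t>d$, let $\mathcal A_t$ be the part of $\cS$ in slots $[t-d,t)$, shifted to $[0,d)$. Then $\PP(A(t)>d\mid\cS)=f(\mathcal A_t)$. A fixed cell on link $e$ belongs to $\mathcal A_t$ for at most $W_e(T)$ values of $t<T$. By~\eqref{eq:rate} and Jensen's inequality over $t$ and $\cS$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\PP(A(t)>d)\ge e^{-\alpha R(d)}.
\]
Summing over $d$ with Fatou's lemma gives the bound on $\bar\Delta=p_g\bar A$.

(b) Form the time-expanded graph on the pairs $(v,t)$ of a node and a time $0\le t\le d$. Give each cell an arc of capacity one, and add arcs $(v,t)\to(v,t+1)$ of infinite capacity. Let $F$ be the maximum flow from the source at time $0$ to the destination at time $d$. A minimum cut consists of $F$ cells, and their joint erasure forces $\tau>d$. Thus
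\[
R(d)\le F\log\frac1{1-\rho_{\max}}.
\]

Ford and Fulkerson~\cite{ff} proved that this maximum is attained by repeating in time the routes of an integral static flow. For unit capacities and transit times, this means that there are $n$ link-disjoint routes, of lengths $\ell_1,\dots,\ell_n\le d$, with $F=\sum_j(d+1-\ell_j)$. Hence $nd\ge cR(d)$, and in particular $n\ge1$.

Apply Proposition~\ref{prop:window} to each route, with $\theta=\theta_0=-\frac12\log(1-\rho_{\min})$. Choose $w=\lceil C\log(2d)\rceil$ so that every sweep fails with probability at most $1/2$. Launch one sweep every $D=\max\{d,w\}$ slots, using the routes in cyclic order.

The rate is $w/(nD)\le C\log(2d)/R(d)$. The sweeps use disjoint cells, and each takes at most $Cd$ slots. The last step of Appendix~\ref{app:window} then gives $\bar A\le Cd+2D\le Cd$.
\end{proof}

\section{}
\label{app:barrier}
\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
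In this proof, constants may also depend on $q_{\min}$.

\textit{Parameters.} Put $\eta=\xi/4$ and
\begin{align*}
n&=\lceil NI^{3\eta-1}\rceil, & B&=\lceil N/n\rceil,\\
b&=\lceil I^{2\eta}\sqrt{N/I}\,\rceil, & H&=\lceil2b+1/q_{\min}\rceil,\\
M&=\lceil4I^{1-\xi}\rceil, & r&=B(b+1)+MH.
\end{align*}
By~\eqref{eq:scales}, $r=O(XI^{-\eta})=o(X)$ and $b/\sqrt n\ge cI^{\eta/2}$. Cut the line at nodes $0=n_0<\dots<n_B=N$ into blocks of at most $n$ links. Let $\nu_i=\sum_{l\le i}1/q_l$.

Attach a bit to every pair $(i,u)$ with $u\in\mathbb Z$. If $(i,u)\in\cS$, the bit is $h_i(u)$. Otherwise, it is an independent auxiliary Bernoulli$(q_i)$ bit. We write $\PP$ for this law, and $\QQ$ for the law under which all bits on each link $i$ are independent Bernoulli$(q_i)$.

\textit{Barriers.} Fix $s\in\mathbb Z$. For each $j=1,\dots,B$, start a walker at node $n_{j-1}$ at time
\[
s_j=s+\lfloor\nu_{n_{j-1}}\rfloor-(j-1)(b+1).
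\]
A walker that reaches node $i-1$ at time $u$ reads the bits $(i,u),(i,u+1),\dots$ until it finds a one. It reaches node $i$ at the end of that slot. Walker $j$ stops at node $n_j$.

Let $E_s$ be the event that every walker $j$ reaches every node $i$ of its block within $b$ of the time $s_j+\nu_i-\nu_{n_{j-1}}$. Stop a walker as soon as it is known to violate this condition. Then the slots that can be read on link $i$ lie in a deterministic interval of length less than $H$, and this interval shifts with $s$. Consequently, $E_s,E_{s-H},E_{s-2H},\dots$ are independent.

On $E_s$, every path in $\cS$ that starts in slot $s$ or later reaches node $n_j$ no earlier than
\begin{equation}
s+\nu_{n_j}-j(b+1).
\label{eq:blocked}
\end{equation}
We show this by induction on $j$. The path leaves node $n_{j-1}$ no earlier than $s_j$. It uses only bits equal to one, so it cannot overtake walker $j$. That walker reaches $n_j$ no earlier than $s_j+\nu_{n_j}-\nu_{n_{j-1}}-b$, which is at least~\eqref{eq:blocked}.

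It follows that, if $t-s\le\nu_N-r$, each of the events $E_{s-lH}$ with $0\le l<M$ rules out a path within $[s,t)$.

\textit{Probability of a barrier.} Under $\QQ$, the crossing times of unstopped walkers are independent and geometric with means $1/q_i$. After centering, their log-moment generating functions are at most $C\phi^2$ for $|\phi|\le c$. The exponential maximal inequality with $\phi=\pm c/\sqrt n$ gives
\[
1-\QQ(E_s)\le CBe^{-cb/\sqrt n}\le CIe^{-cI^{\eta/2}}.
\]
Thus $\QQ(E_s)\ge1/(1+\xi)$ for large $I$.

Let $\kappa_i^0(u)$ be $\KL(q_i\|\rho_i)$ times the $\QQ$-probability that bit $(i,u)$ is read when $s=0$. This function is finitely supported and does not depend on $\cS$. Its sum is at most $\KL(q_i\|\rho_i)/q_i$, since at most $1/q_i$ bits of link $i$ are read on average.

No bit is read twice, and bits outside $\cS$ have the same law under $\PP$ and $\QQ$. By the chain rule, the relative entropy of the $\QQ$-law of the sequence of bits read, with respect to its $\PP$-law, is
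\[
K_s^0=\sum_{(i,u)\in\cS}\kappa_i^0(u-s).
\]
This sequence determines $E_s$, so data processing gives
\[
K_s^0\ge\QQ(E_s)\log\frac1{\PP(E_s)}-\log2.
\]
Hence $\PP(E_s)\ge\frac14e^{-(1+\xi)K_s^0}$.

\textit{Combining the barriers.} Define
\[
\kappa_i(u)=\frac1M\sum_{l=0}^{M-1}\kappa_i^0(u+lH),
\]
so that $K_s$ is the average of the numbers $K^0_{s-lH}$. By independence and Jensen's inequality, the probability in~\eqref{eq:barrier} is at most
\[
\exp\Big(-\sum_{l=0}^{M-1}\PP(E_{s-lH})\Big)\le\exp\Big(-\frac M4e^{-(1+\xi)K_s}\Big).
\]
Since $M\ge4I^{1-\xi}$, the lemma follows.
\end{proof}

\section{}
\label{app:tube}
\begin{proof}[Proof of Lemma~\ref{lem:tube}]
Write $J_i=J_i(\theta)$, $L=(1-3\xi)\log I$, and $y_i=\theta w_i/L$. Every $y_i$ is positive, since a path uses every link. The expansion
\[
c_i(\phi)=1+\sum_{n\ge1}\frac{(1-\rho_i)^n}{n}\cdot\frac{e^{n\phi}-1}{\phi}
\]
shows that $c_i$ is increasing and convex. It tends to infinity at the end of its domain, and $c_i'(\theta)=J_i/\theta^2$. Define $\phi_i^+$ and $\phi_i$ by
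\[
c_i(\phi_i^+)=c_i(\theta)+\frac{2J_i}\theta,\qquad\phi_i=\min\Big\{\frac\theta{y_i},\,\phi_i^+\Big\}.
\]
We claim that
\begin{equation}
c_i(\phi_i)\ge c_i(\theta)+\frac{2J_i}{\theta}\big(1-\sqrt{y_i}\big).
\label{eq:sqrt}
\end{equation}
This is clear if $\phi_i=\phi_i^+$. Otherwise, convexity gives
\[
c_i(\theta/y_i)\ge c_i(\theta)+\frac{J_i}{\theta}\Big(\frac1{y_i}-1\Big),
\]
and the claim follows from $1/y+2\sqrt y\ge3$.

Next, $c_i(\phi_i)\le2\Lambda_i'(\theta_0)\le C$ and $\phi_i<-\log(1-\rho_{\max})$. Hence $\Lambda_i(\phi_i)\le C$, so
\[
q_i:=q_i(\phi_i)=\rho_ie^{\phi_i-\Lambda_i(\phi_i)}
\]
is bounded below by a constant $q_{\min}$ that does not depend on the $w_i$. Apply Lemma~\ref{lem:barrier} with these $q_i$, and put $\nu=\sum_i1/q_i$.

At least $\nu-r-\ell$ integers $s\le a$ satisfy $a+\ell-s\le\nu-r$. For each of them, the right side of~\eqref{eq:barrier} is at least $p$, so
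\[
(1+\xi)K_s\ge(1-\xi)\log I-\log\log(1/p).
\]
For large $I$, this gives $K_s\ge L$. On the other hand, $\sum_{s\in\mathbb Z}K_s\le\sum_iw_iJ_i(\phi_i)$ by~\eqref{eq:tilt}. Since $w_i/L\le1/\phi_i$, we obtain
\[
\ell+r\ge\sum_i\Big(\Lambda_i'(\phi_i)-\frac{w_i}LJ_i(\phi_i)\Big)\ge\sum_ic_i(\phi_i).
\]
By~\eqref{eq:sqrt} and~\eqref{eq:IX}, this yields
\[
d+X-\ell-r\le2X\sum_i\frac{J_i}I\sqrt{y_i}.
\]
The weights $J_i/I$ sum to one. By Jensen's inequality, the square of the right side is at most
\[
4X^2\sum_i\frac{J_i}Iy_i=\frac{4X}L\sum_iJ_iw_i.\qedhere
\]
\end{proof}

\section{}
\label{app:tail}
\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $\xi\in(0,1/3)$. In both parts, we first let $I\to\infty$ and then $\xi\to0$.

\textit{Achievability.} Put $y=(1-2\xi)X$, and use the sliding-window policy with
\[
w=\Big\lceil\frac{(1+\xi)\log(I/\delta)}\theta\Big\rceil,\quad D=\Big\lfloor\frac{y}{1-(1-2\xi)\delta}\Big\rfloor.
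\]
Then $w=o(X)$ and $\pi\le C\delta I^{-\xi}$. For large $I$, we thus have $D\ge w$, $\pi\le\xi\delta$, and $\gamma_N+w+y\le d-\xi X$. By~\eqref{eq:swtail},
\[
\Pbar(A>d-\xi X)\le(1-\xi)\delta.
\]
Given $A(t)\le d-\xi X$, Hoeffding's inequality,~\eqref{eq:binomial}, and~\eqref{eq:scales} bound the probability of $\Delta(t)>k$ by
\[
e^{-2(p_g\xi X)^2/d}\le e^{-c\xi^2I}\le\xi\delta.
\]
So $\Pbar(\Delta>k)\le\delta$. Since $\delta$ is bounded away from one, $w/D$ is within a factor $1+O(\xi)+o(1)$ of the expression in~\eqref{eq:taillaw}.

\textit{Converse.} Let a schedule of rate $\alpha$ satisfy $\Pbar(\Delta>k)\le\delta$. Put $d^+=\lceil d+XI^{-1/4}\rceil$. Given $A(t)>d^+$, Hoeffding's inequality shows that $\Delta(t)>k$ with probability at least $1-e^{-c\sqrt I}$. Hence
\begin{equation}
\Pbar(A>d^+)\le(1+o(1))\delta.
\label{eq:toage}
\end{equation}

Fix $\theta_1\in(\theta_0,-\log(1-\rho_{\min}))$. Take $r$ from Lemma~\ref{lem:barrier} with $q_{\min}=1-(1-\rho_{\min})e^{\theta_1}$, and let $\phi$ solve $\Lambda'(\phi)=d^++r$. Since $\Lambda''\ge cN$ and $d^++r-d=o(X)$, we have $\phi=(1+o(1))\theta\le\theta_1$. Moreover,
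\[
\sum_iJ_i(\phi)\le I+\phi\,(d^++r-d)=(1+o(1))I.
\]
Apply Lemma~\ref{lem:barrier} with $q_i=q_i(\phi)$, conditionally on $\cS$. The functions $\kappa_i$ are finitely supported and do not depend on $\cS$. Therefore~\eqref{eq:rate} and~\eqref{eq:tilt} give
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE[K_{t-d^+}]\le(1+o(1))\,\alpha I.
\label{eq:budget}
\end{equation}

Put $v=(1-2\xi)\log I+\log(1/\delta)$ and $z=\delta I^\xi$. If $t>d^+$ and $(1+\xi)K_{t-d^+}\le v$, then~\eqref{eq:barrier} gives
\[
\PP(A(t)>d^+\mid\cS)\ge1-e^{-z}\ge\frac z{1+z}.
\]
By~\eqref{eq:toage}, the time-averaged probability that $(1+\xi)K_{t-d^+}\le v$ is therefore at most
\[
(1+o(1))\,\delta\,(1+1/z)=\delta+o(1).
\]
Together with~\eqref{eq:budget}, this gives
\[
(1+\xi+o(1))\,\alpha I\ge(1-\delta-o(1))\,v.
\]
None of the error terms depends on the schedule, and $v\ge(1-2\xi)\log(I/\delta)$. This proves the converse.
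\end{proof}

\section{}
\label{app:mean}
\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Fix $\xi\in(0,1/3)$. The constants $C$ below do not depend on $\xi$. How large $I$ must be depends on $\xi$, but not on the schedule or the time horizon.

\textit{Achievability.} Take $w=\lceil(1+\xi)\theta^{-1}\log I\rceil$ and $D=\lfloor2(1-\xi)X\rfloor$. Then $w=o(X)$ and $\pi\to0$, so~\eqref{eq:swmean} gives $\bar A\le d-\xi X+o(X)\le d$. The rate is
\[
\frac wD=(1+o(1))\,\frac{1+\xi}{1-\xi}\cdot\frac{\log I}{2I},
\]
and $\xi$ is arbitrary.

\textit{Converse.} Put $\mu=d+X$, $L=(1-3\xi)\log I$, and
\[
Y(t)=(\mu-t+U(t))_+.
\]
For $t\ge\mu$, we have $Y(t)=(\mu-A(t))_+$. We will show that, for every deterministic schedule and every $T$,
\begin{equation}
\sum_{t<T}\EE[Y(t)]\le\frac{2X}L\sum_iJ_i(\theta)W_i(T)+C\xi XT.
\label{eq:goal}
\end{equation}

This suffices. If a schedule of rate $\alpha$ has $\bar A\le d$, then the time average of $\EE[Y(t)]$ has lower limit at least $\mu-d=X$. Averaging~\eqref{eq:goal} over the schedule gives $X\le2X\alpha I/L+C\xi X$. Thus $\alpha\ge(1-C\xi)L/(2I)$, and we let $\xi\to0$.

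To prove~\eqref{eq:goal}, we extract disjoint sets of cells from the schedule, each responsible for one tooth of the age sawtooth. We then apply Lemma~\ref{lem:tube} to each set.

\textit{Step 1: Backward walks and quantiles.} Define $U(i,t)$ like $U(t)$, but with node $i$ as the destination, and put $U(0,t)=t$. For $i,t\ge1$,
\[
U(i,t)=U(i-1,t-1)
\]
if $(i,t-1)\in\cS$ and $h_i(t-1)=1$. Otherwise, $U(i,t)=U(i,t-1)$. Following this recursion from $(N,t)$ until $i=0$ or $t=0$ defines a Markov chain, which we call the \emph{backward walk}. The value of $U$ is constant along it.

For $p\in(0,1)$, let $u_p(i,t)$ be the largest $u\in\mathbb Z\cup\{-\infty\}$ with $\PP(U(i,t)\ge u)\ge p$. Put
\[
Y_p(t)=(\mu-t+u_p(N,t))_+.
\]
Both quantities are deterministic and nonincreasing in $p$. We use the levels $p_0=\xi^2$ and $p_{l+1}=p_l^2/8$ for $0\le l<n=\lceil\xi^{-2}\rceil$.

The variable $t-U(t)$ stochastically dominates $\tau$. By Chebyshev's inequality and~\eqref{eq:scales}, each of these levels $p$ satisfies, for large $I$,
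\begin{equation}
Y_p(t)\le\mu-\bar\tau+\sigma/\sqrt p\le CX.
\label{eq:Ybound}
\end{equation}
Also, $\PP(U(t)>u_p(N,t))<p\le\xi^2$, and $\EE[Y(t)^2]\le\EE[(\mu-\tau)^2]\le CX^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\EE[Y(t)]\le Y_p(t)+C\xi X.
\label{eq:quantile}
\end{equation}

\textit{Step 2: Choosing a level.} By~\eqref{eq:Ybound} and telescoping, there are consecutive levels $p$ and $p'=p^2/8$ with
\[
\sum_{t<T}\big(Y_{p'}(t)-Y_p(t)\big)\le C\xi^2XT.
\]
Partition $\mathbb Z$ into bins $[a_j,a_j+\omega)$ of length $\omega=\lceil\xi X\rceil$. Among the times $t<T$ with $Y_p(t)>0$, call $t$ \emph{good} if $u_p(N,t)$ and $u_{p'}(N,t)$ lie in the same bin, and \emph{bad} otherwise. Assign each good time to that bin.

If the offset of the partition is uniformly random, such a time is bad with probability at most $(Y_{p'}(t)-Y_p(t))/\omega$. We can therefore fix an offset with at most $C\xi T$ bad times. By~\eqref{eq:Ybound},
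\begin{equation}
\sum_{t\text{ bad}}Y_p(t)\le C\xi XT.
\label{eq:bad}
\end{equation}

\textit{Step 3: Disjoint sets of cells.} For each bin $j$ that has a good time, let $t_j$ be the earliest one, and put $\ell_j=t_j-a_j$. Let $\cS_j$ consist of the cells $(i,t-1)\in\cS$ such that $t\le T$ and $u_{p/2}(i,t)$ lies in bin $j$. These sets are deterministic and pairwise disjoint. We claim that
\begin{equation}
\PP\big(\cS_j\text{ contains a path within }[a_j,t_j)\big)\ge p/4.
\label{eq:claim}
\end{equation}

Run the backward walk from $(N,t_j)$. Since $t_j$ is good,
\[
\PP(U(t_j)\ge a_j)\ge p,\qquad\PP(U(t_j)\ge a_j+\omega)<p'.
\]
Suppose that the walk visits a state with $u_{p/2}<a_j$. By the Markov property at the first such visit, $U(t_j)\ge a_j$ has conditional probability below $p/2$. So this visit and $U(t_j)\ge a_j$ occur together with probability at most $p/2$.

Similarly, after a visit to a state with $u_{p/2}\ge a_j+\omega$, the event $U(t_j)\ge a_j+\omega$ has conditional probability at least $p/2$. Such a visit therefore has probability at most $2p'/p=p/4$.

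Hence, with probability at least $p-p/2-p/4$, we have $U(t_j)\ge a_j$ and every visited state has $u_{p/2}$ in bin $j$. The successful steps of the walk then form a path in $\cS_j$ within $[a_j,t_j)$. This proves~\eqref{eq:claim}.

\textit{Step 4: Summation.} Apply Lemma~\ref{lem:tube} with probability $p_n/4$ to each $\cS_j$. Since the sets are disjoint,
\begin{equation}
\sum_j(\mu-\ell_j-r)_+^2\le\frac{4X}L\sum_iJ_i(\theta)W_i(T).
\label{eq:squares}
\end{equation}
A good time $t$ in bin $j$ has $t\ge t_j$ and $u_p(N,t)\le a_j+\omega-1$. Therefore
\[
Y_p(t)\le\big(\mu-\ell_j-r-(t-t_j+1)\big)_++\omega+r.
\]
We have $\sum_{m\ge1}(x-m)_+\le x_+^2/2$ for every real $x$, and $\omega+r\le C\xi X$ for large $I$. Thus
\[
\sum_{t\text{ good}}Y_p(t)\le\frac12\sum_j(\mu-\ell_j-r)_+^2+C\xi XT.
\]
Combining this with~\eqref{eq:quantile},~\eqref{eq:bad}, and~\eqref{eq:squares} proves~\eqref{eq:goal}.
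\end{proof}

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{yates} R.~D. Yates, ``The age of gossip in networks,'' in \emph{Proc. IEEE ISIT}, 2021, pp.~2984--2989.

\bibitem{dp} E.~Delfani and N.~Pappas, ``From timestamps to versions: Version AoI in single- and multi-hop networks,'' arXiv:2507.23433, 2025.

\bibitem{dp2} E.~Delfani and N.~Pappas, ``Version-aware communication in multi-hop IoT networks with feedback,'' arXiv:2607.04996, 2026.

\bibitem{feng} S.~Feng and J.~Yang, ``Age of information minimization for an energy harvesting source with updating erasures: With and without feedback,'' arXiv:1808.05141, 2018.

\bibitem{ttm} V.~Tripathi, R.~Talak, and E.~Modiano, ``Information freshness in multihop wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~31, no.~2, 2023, arXiv:2111.09217.

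\bibitem{kaswan} P.~Kaswan and S.~Ulukus, ``Timely tracking of a remote dynamic source via multi-hop renewal updates,'' arXiv:2304.01989, 2023.

\bibitem{ayan} O.~Ayan, H.~M. G\"ursu, A.~Papa, and W.~Kellerer, ``Probability analysis of age of information in multi-hop networks,'' \emph{IEEE Netw. Lett.}, vol.~2, no.~2, 2020.

\bibitem{brummet} R.~Brummet, D.~Gunatilaka, D.~Vyas, O.~Chipara, and C.~Lu, ``A flexible retransmission policy for industrial wireless sensor actuator networks,'' in \emph{Proc. IEEE ICII}, 2018, pp.~79--88.

\bibitem{harms} O.~Harms and O.~Landsiedel, ``MASTER: Long-term stable routing and scheduling in low-power wireless networks,'' in \emph{Proc. DCOSS}, 2020.

\bibitem{mm} T.~J. Maranzatto and M.~Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv preprint, 2024.

\bibitem{shearer} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser.~A}, vol.~43, no.~1, pp.~23--37, 1986.

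\bibitem{finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, no.~4, pp.~1893--1901, 1992.

\bibitem{readk} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Structures \& Algorithms}, vol.~47, no.~1, pp.~99--108, 2015.

\bibitem{ff} L.~R. Ford and D.~R. Fulkerson, ``Constructing maximal dynamic flows from static flows,'' \emph{Oper. Res.}, vol.~6, no.~3, pp.~419--433, 1958.

\bibitem{iglehart} D.~L. Iglehart, ``Extreme values in the GI/G/1 queue,'' \emph{Ann. Math. Statist.}, vol.~43, no.~2, pp.~627--635, 1972.
\end{thebibliography}

\end{document}
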